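# A short convergence proof of ADMM for multi-block nonconvex separable optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the direct extension of the alternating direction method of multipliers (ADMM) for linearly constrained separable problems. The first component function is proper and lower semicontinuous, the others have Lipschitz gradients, the coefficient matrices have full column rank, and the last matrix is the identity. Guo, Han, Wang and Wu proved that, for a penalty parameter above an explicit threshold, a bounded iterative sequence has finite length and converges to a critical point whenever the augmented Lagrangian is a Kurdyka-Łojasiewicz (KL) function. We give a short, self-contained proof with the same threshold. It evaluates the augmented Lagrangian just after the update of the nonsmooth block. There, a single step controls both the subgradient and the subsequent decrease, so the KL inequality telescopes directly. The proof covers any number of blocks and needs only one cluster point at which the KL property holds. For power desingularizing functions, it also gives the linear and sublinear rates.

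**Keywords** Nonconvex optimization, alternating direction method of multipliers (ADMM), Kurdyka-Łojasiewicz inequality, finite length

**MSC** 90C26, 65K10, 49J52, 49M27

## 1 Introduction

This paper concerns the separable problem

$$
\min\ \sum_{i=1}^m f_i(x_i)\qquad \text{s.t.}\quad \sum_{i=1}^m A_ix_i=b, \tag{1}
$$

where $m\geqslant2$, $x_i\in\mathbb R^{n_i}$, $b\in\mathbb R^{n_m}$, $A_i\in\mathbb R^{n_m\times n_i}$, and $A_m=I$. The function $f_1$ is proper and lower semicontinuous, and $f_2,\dots,f_m$ have Lipschitz gradients. None of them needs to be convex. For a penalty parameter $\beta>0$, the augmented Lagrangian is

$$
\mathscr L_\beta(x_1,\dots,x_m,\lambda):=\sum_{i=1}^m f_i(x_i)-\Big\langle\lambda,\sum_{i=1}^mA_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_{i=1}^mA_ix_i-b\Big\|^2 .
$$

The direct extension of ADMM [9,10] generates $w^k:=(x_1^k,\dots,x_m^k,\lambda^k)$ by

$$
\begin{cases}
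x_i^{k+1}\in\arg\min\limits_{x_i}\mathscr L_\beta(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k),\quad i=1,\dots,m,\\[1mm]
\lambda^{k+1}=\lambda^k-\beta\Big(\sum\limits_{i=1}^mA_ix_i^{k+1}-b\Big).
\end{cases} \tag{2}
$$

Multi-block ADMM can diverge even on convex problems [8]. For (1), however, Guo, Han, Wang and Wu [11, Theorem 1] proved the following. If the $A_i$ have full column rank, $\beta$ exceeds an explicit threshold (Assumption 1 below), and $\mathscr L_\beta$ is a KL function, then every bounded sequence generated by (2) has finite length and converges to a critical point. Two lines of earlier work bear on the proof of this theorem.

(i) *Analyses of nonconvex ADMM.* Hong, Luo and Razaviyayn [12] and Li and Pong [13] obtained descent of $\mathscr L_\beta$ by bounding the multiplier increment through the smooth block. Whole-sequence convergence is proved in [13] for two blocks, in [11] and by Wang, Yin and Zeng [18] for several blocks, and in [7,19] for proximal variants. The arguments in [11,13,18] adapt the framework of [4,6]. They bound a subgradient at $w^k$ by the step *arriving* at $w^k$, and the decrease from below by the square of the step *leaving* it. The KL inequality then gives a nonlinear recursion between two consecutive steps. In [11], this recursion is combined with a study of the set of cluster points and the uniformized KL lemma of [6]. In [13], it is combined with a local induction, and [18] refers to the proof in [4] for this part.

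(ii) *Envelopes and forward estimates.* For two blocks, Themelis and Patrinos [16] simplified the descent analysis by means of the Douglas-Rachford envelope, which is the augmented Lagrangian minimized over the nonsmooth block. At the minimizing point, the stationarity error is bounded by the current residual; see [17, Fact 2.5]. Recently, Lin, Yang, Chen and Ma [14] used the corresponding intermediate iterate to control the dual ascent of two-block ADMM with a nonsmooth second block. For descent methods, it is known that the KL inequality telescopes when the gradient is bounded by the step leaving the current point. This goes back to Absil, Mahony and Andrews [1]; a nonsmooth version is due to Bento, Mordukhovich, Mota and Nesterov [5, Theorem 1].

Our purpose is to prove the theorem of [11] by bringing the two ideas in (ii) together. We work at the intermediate points

$$
u^k:=(x_1^{k+1},x_2^k,\dots,x_m^k,\lambda^k).
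$$

From $u^k$ to $w^{k+1}$, only variables in which $\mathscr L_\beta$ is smooth move. Hence, however many blocks there are, the subgradient bound at $u^k$ follows from Lipschitz continuity alone, and it involves the same step as the decrease. The nonsmooth block is recovered afterwards from the multiplier update. We have not found this route to the multi-block theorem in the literature. It uses no abstract convergence theorem. Under Assumption 1, it also shows that one cluster point with the KL property suffices, as in the two-block argument of [13].

Section 2 fixes the notation. Section 3 contains the proof, Section 4 derives the convergence rates, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, $d(x,S)$ is the distance from $x$ to a set $S$, and $\partial$ is the limiting subdifferential [15, Definition 8.3].

**Definition 1** [3] A proper lower semicontinuous function $f$ has the *KL property* at $x^*\in\operatorname{dom}\partial f$ if there are $\eta\in(0,+\infty]$, a neighborhood $U$ of $x^*$, and a continuous concave function $\varphi\colon[0,\eta)\to\mathbb R_+$, with $\varphi(0)=0$, of class $C^1$ on $(0,\eta)$, and with $\varphi'>0$ there, such that

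$$
\varphi'(f(x)-f(x^*))\,d(0,\partial f(x))\geqslant1\quad\text{whenever } x\in U,\ \ 0<f(x)-f(x^*)<\eta .
$$

It is a *KL function* if this holds at every point of $\operatorname{dom}\partial f$.

We collect the smooth variables in $z:=(x_2,\dots,x_m,\lambda)$ and write

$$
w=(x_1,z),\qquad \mathscr L_\beta(w)=f_1(x_1)+H(w).
$$

The function $H$ is the sum of $f_2,\dots,f_m$ and a quadratic polynomial, so $\nabla H$ is Lipschitz continuous, say with modulus $M$. The rules for adding a smooth function and for separable functions [15, Exercise 8.8(c), Proposition 10.5] give

$$
\partial\mathscr L_\beta(w)=\big(\partial f_1(x_1)+\nabla_{x_1}H(w)\big)\times\{\nabla_zH(w)\}. \tag{3}
$$

By Fermat's rule [15, Theorem 10.1], it follows that

$$
x_1\text{ minimizes }\mathscr L_\beta(\cdot,z)\quad\Longrightarrow\quad(0,\nabla_zH(w))\in\partial\mathscr L_\beta(w). \tag{4}
$$

**Definition 2** A point $w^*$ is a *critical point* of $\mathscr L_\beta$ if $0\in\partial\mathscr L_\beta(w^*)$.

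By (3), this is equivalent to the system used in [11, Definition 5]:

$$
A_1^{\mathrm T}\lambda^*\in\partial f_1(x_1^*),\qquad \nabla f_i(x_i^*)=A_i^{\mathrm T}\lambda^*\ \ (2\leqslant i\leqslant m),\qquad \sum_{i=1}^mA_ix_i^*=b .
$$

## 3 Convergence

The following hypotheses are those of [11, Assumption 1], stated there for $m=3$.

**Assumption 1** The function $f_1\colon\mathbb R^{n_1}\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The functions $f_2,\dots,f_m$ are real-valued and differentiable, and their gradients are Lipschitz continuous with a common modulus $L>0$. For some $\mu>0$,

(i) $\beta>\max\{2L,L/\mu\}$;

(ii) $A_i^{\mathrm T}A_i\succeq\mu I$ for $i=1,\dots,m-1$.

By (i),

$$
\delta:=\min\Big\{\frac{\beta-L}2-\frac{L^2}\beta,\ \frac{\beta\mu-L}2\Big\}>0,
$$

since the first entry equals $(\beta-2L)(\beta+L)/(2\beta)$.

Throughout this section, Assumption 1 holds and $\{w^k=(x_1^k,z^k)\}$ is a sequence generated by (2). As in [11], this presupposes that the $x_1$-subproblems have solutions, and any choice of solutions is allowed. Put

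$$
u^k:=(x_1^{k+1},z^k),\qquad s_k:=\|z^{k+1}-z^k\|=\|w^{k+1}-u^k\| .
$$

Each value $\mathscr L_\beta(u^k)$ is finite, because $f_1$ is proper and $x_1^{k+1}$ minimizes $\mathscr L_\beta(\cdot,z^k)$. By (ii), the multiplier update can be solved for the first block:

$$
x_1^{k+1}=(A_1^{\mathrm T}A_1)^{-1}A_1^{\mathrm T}\Big(b-\sum_{i=2}^mA_ix_i^{k+1}+\frac{\lambda^k-\lambda^{k+1}}\beta\Big).
$$

Thus there is a fixed affine map $T$ such that

$$
u^k=T(z^k,z^{k+1})\quad\text{for all }k. \tag{5}
$$

The first lemma is the familiar descent estimate (cf. [11–13]), read from $u^k$ to $u^{k+1}$.

**Lemma 1** *Let $a:=\delta/(1+L^2)$. For all $k\geqslant1$,*

$$
\mathscr L_\beta(u^{k+1})\leqslant\mathscr L_\beta(w^{k+1})\leqslant\mathscr L_\beta(u^k)-as_k^2 .
$$

*Proof* The first inequality holds because $x_1^{k+2}$ minimizes $\mathscr L_\beta(\cdot,z^{k+1})$.

Optimality in the last block and the multiplier update give $\lambda^k=\nabla f_m(x_m^k)$ for $k\geqslant1$. Hence

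$$
\|\lambda^{k+1}-\lambda^k\|\leqslant L\|x_m^{k+1}-x_m^k\|. \tag{6}
$$

For $i\geqslant2$, the function $f_i+\frac L2\|\cdot\|^2$ is convex. So the $x_i$-subproblem is strongly convex with modulus $\sigma_i$, where $\sigma_i=\beta\mu-L$ for $i<m$ and $\sigma_m=\beta-L$. Solving it therefore lowers $\mathscr L_\beta$ by at least $\frac{\sigma_i}2\|x_i^{k+1}-x_i^k\|^2$. The multiplier update raises $\mathscr L_\beta$ by exactly $\frac1\beta\|\lambda^{k+1}-\lambda^k\|^2$. Adding these changes and using (6) in both inequalities below, we get

$$
\mathscr L_\beta(u^k)-\mathscr L_\beta(w^{k+1})\geqslant\delta\sum_{i=2}^m\|x_i^{k+1}-x_i^k\|^2\geqslant as_k^2. \qquad\square
$$

The second lemma bounds a subgradient at $u^k$ by the same $s_k$.

**Lemma 2** *Let $\zeta:=mM+1/\beta$. For all $k\geqslant0$,*

$$
d(0,\partial\mathscr L_\beta(u^k))\leqslant\|\nabla_zH(u^k)\|\leqslant\zeta s_k .
$$

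*Proof* The first inequality follows from (4). For $2\leqslant i\leqslant m$, let

$$
y_i:=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_m^k,\lambda^k)
$$

be the point reached after the $x_i$-update. By (2), we have $\nabla_{x_i}H(y_i)=0$ and $\nabla_\lambda H(y_m)=(\lambda^{k+1}-\lambda^k)/\beta$. Since $\|y_i-u^k\|\leqslant s_k$, it follows that $\|\nabla_{x_i}H(u^k)\|\leqslant Ms_k$ and $\|\nabla_\lambda H(u^k)\|\leqslant(M+1/\beta)s_k$. Adding these $m$ bounds gives the second inequality. $\square$

We can now prove the main result. Its last assertion is [11, Theorem 1].

**Theorem 1** *Let Assumption 1 hold, let $\{w^k\}$ be generated by* (2)*, and let $w^*$ be a cluster point of $\{w^k\}$. Then $w^*$ is a critical point of $\mathscr L_\beta$. If $\mathscr L_\beta$ has the KL property at $w^*$, then*

$$
\sum_{k=0}^{+\infty}\|w^{k+1}-w^k\|<+\infty
$$

*and $w^k\to w^*$. In particular, if $\{w^k\}$ is bounded and $\mathscr L_\beta$ is a KL function, then $\{w^k\}$ has finite length and converges to a critical point of $\mathscr L_\beta$.*

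*Proof* Let $w^{k_j+1}\to w^*=(x_1^*,z^*)$.

*Step 1: $w^*$ is critical.* By Lemma 1, the values $\mathscr L_\beta(u^k)$, $k\geqslant1$, decrease to a limit $\ell$. Lemma 1 and lower semicontinuity give $\ell\geqslant\mathscr L_\beta(w^*)>-\infty$. Therefore $s_k\to0$, and so $u^{k_j}\to w^*$. For every $x_1$,

$$
\mathscr L_\beta(w^*)\leqslant\ell\leqslant\mathscr L_\beta(u^{k_j})\leqslant\mathscr L_\beta(x_1,z^{k_j})\to\mathscr L_\beta(x_1,z^*).
$$

Thus $x_1^*$ minimizes $\mathscr L_\beta(\cdot,z^*)$, and the choice $x_1=x_1^*$ shows that $\ell=\mathscr L_\beta(w^*)$. Lemma 2 gives $\nabla_zH(w^*)=0$. By (4), $0\in\partial\mathscr L_\beta(w^*)$.

*Step 2: a one-step estimate.* Let $U,\eta,\varphi$ be given by the KL property at $w^*$, and put $e_k:=\mathscr L_\beta(u^k)-\ell$, so that $e_k\downarrow0$. Letting $k=k_j\to+\infty$ in (5) gives $w^*=T(z^*,z^*)$. Since $T$ is continuous and $s_k\to0$, there are $\varepsilon>0$ and $N\geqslant1$ such that, for all $k\geqslant N$, we have $e_k<\eta$, and $u^k\in U$ whenever $\|z^k-z^*\|<\varepsilon$. With $p_k:=(\zeta/a)\varphi(e_k)$, we claim that

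$$
s_k\leqslant p_k-p_{k+1}\quad\text{whenever } k\geqslant N\text{ and }\|z^k-z^*\|<\varepsilon. \tag{7}
$$

This is clear if $s_k=0$, because $\varphi$ is increasing. Otherwise $e_k\geqslant as_k^2>0$, so the KL inequality applies at $u^k$, and Lemma 2 turns it into $\varphi'(e_k)\zeta s_k\geqslant1$. By the concavity of $\varphi$ and Lemma 1,

$$
p_k-p_{k+1}\geqslant\frac\zeta a\,\varphi'(e_k)(e_k-e_{k+1})\geqslant\varphi'(e_k)\,\zeta s_k^2\geqslant s_k .
$$

*Step 3: summation.* The numbers $V_k:=\|z^k-z^*\|+p_k$ tend to zero along $\{k_j\}$, so $V_n<\varepsilon$ for some $n\geqslant N$. Whenever $k\geqslant n$ and $V_k<\varepsilon$, (7) and the triangle inequality give $V_{k+1}\leqslant V_k$. Hence the inequality in (7) holds for all $k\geqslant n$, and

$$
\sum_{l=k}^{+\infty}s_l\leqslant p_k,\qquad k\geqslant n. \tag{8}
$$

So $\{z^k\}$ has finite length. By (5), so does $\{u^k\}$, and therefore so do $\{x_1^k\}$ and $\{w^k\}$. A sequence of finite length converges, and its limit must be the cluster point $w^*$.

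Finally, a bounded sequence has a cluster point. This point lies in $\operatorname{dom}\partial\mathscr L_\beta$ by Step 1, so a KL function has the KL property there. $\square$

**Remark 1** At the full iterates, the KL inequality leads to an estimate of the form

$$
s_k^2\leqslant C\,s_{k-1}\big(\varphi(\tilde e_k)-\varphi(\tilde e_{k+1})\big),\qquad \tilde e_k:=\mathscr L_\beta(w^k)-\ell .
$$

It must be linearized by the arithmetic-geometric mean inequality before it can be summed. Estimate (7) replaces it, and has no lag. This is why the localization reduces to the monotonicity of the single quantity $V_k$. The proof also dispenses with the compactness of the cluster set, the uniformized KL lemma, the separate treatment of finite termination, and the square summability of the increments of $x_1^k$, all of which are used in [11].

**Remark 2** Steps 2 and 3 follow the pattern of [1] and [5, Theorem 1]. Those results do not apply as stated to $\{u^k\}$, because Lemma 1 bounds the decrease in terms of $s_k$ rather than $\|u^{k+1}-u^k\|$. Identity (5) bridges this gap.

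## 4 Convergence rate

The same two lemmas give the rates of [11, Theorem 2]. Estimates of this type originate in [2]. Here they come from a one-step recursion for $e_k$, as in [5].

**Theorem 2** *Let Assumption 1 hold, let $\{w^k\}$ be generated by* (2)*, and let $w^*$ be a cluster point of $\{w^k\}$. Suppose that $\mathscr L_\beta$ has the KL property at $w^*$ with $\varphi(t)=ct^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$. Then*

(i) *necessarily $\theta\geqslant1/2$;*

(ii) *if $\theta=1/2$, then $\|w^k-w^*\|=O(\tau^k)$ for some $\tau\in(0,1)$;*

(iii) *if $\theta>1/2$, then $\|w^k-w^*\|=O(k^{(\theta-1)/(2\theta-1)})$.*

*Proof* We keep the notation of the proof of Theorem 1. The KL inequality now reads

$$
(\mathscr L_\beta(w)-\ell)^\theta\leqslant c(1-\theta)\,d(0,\partial\mathscr L_\beta(w)). \tag{9}
$$

Let $w_t:=w^*+th$, where $t>0$ and $h$ is a unit vector in the $x_m$-block. Since $w^*$ is critical, strong convexity in $x_m$ gives $\mathscr L_\beta(w_t)-\ell\geqslant(\beta-L)t^2/2$. Moreover, (3) gives $\nabla H(w_t)-\nabla H(w^*)\in\partial\mathscr L_\beta(w_t)$, and this vector has norm at most $Mt$. As $\mathscr L_\beta(w_t)\to\ell$, (9) applies for small $t$ and yields $t^{2\theta}=O(t)$ as $t\downarrow0$. This proves (i).

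By (8), both $\|z^k-z^*\|$ and $\|z^{k+1}-z^*\|$ are at most $p_k$ for $k\geqslant n$. Then (5) gives

$$
\|w^{k+1}-w^*\|=O(e_k^{1-\theta}). \tag{10}
$$

If $e_k=0$ for some $k\geqslant n$, then $\{w^k\}$ is eventually equal to $w^*$, and we are done. Otherwise, (9) at $u^k$ and Lemmas 1 and 2 give

$$
e_k-e_{k+1}\geqslant\gamma e_k^{2\theta}\quad(k\geqslant n),\qquad \gamma:=\frac a{(c(1-\theta)\zeta)^2}.
$$

If $\theta=1/2$, then $0<e_{k+1}\leqslant(1-\gamma)e_k$, and (ii) follows from (10). If $\theta>1/2$, the convexity of $t\mapsto t^{1-2\theta}$ gives

$$
e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\geqslant(2\theta-1)\,e_k^{-2\theta}(e_k-e_{k+1})\geqslant(2\theta-1)\gamma .
$$

Hence $e_k=O(k^{-1/(2\theta-1)})$, and (iii) follows from (10). $\square$

**Remark 3** By (i), the cases $\theta<1/2$ listed in [11, Theorem 2] never occur under Assumption 1. A related obstruction, for differences of functions at local minimizers, is given in [5, Section 6].

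## 5 Conclusions

Under Assumption 1, the finite-length theorem of Guo, Han, Wang and Wu follows from two estimates at the intermediate points $u^k$ and one telescoping sum. The number of blocks is arbitrary, and the KL property is needed at only one cluster point.

Lemma 2 relies on the smoothness of every block after the first. The argument therefore does not cover the variant sketched in [11, Remark 5], where $f_2$ is convex and possibly nonsmooth. That variant lies outside the hypotheses of the theorem reproved here, and it would be interesting to find an equally short proof for it.
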